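# How many equilibria does chaos require? Sharp bounds between the mean-field Lyapunov exponent and the annealed complexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-reciprocal interactions, Kac–Rice complexity, Lyapunov exponent, dynamical mean-field theory, random neural networks

**Abstract.** Pacco's thesis shows, in a solvable model, that the complexity of equilibria and the maximal Lyapunov exponent can vanish with different exponents at the onset of chaos. We ask how different the two can be.

Consider isotropic Gaussian forces on the sphere with fully non-reciprocal interactions. Let $\Lambda$ be the Lyapunov exponent of the stationary mean-field solution and $\lambda$ its Lagrange multiplier. We prove that the total annealed complexity is at least $\frac12\log(1+2\Lambda/\lambda)$, with equality exactly for homogeneous forces. The annealed complexity at multiplier $\lambda$ is at least an explicit function that behaves as $\frac{12}{5}(\Lambda/\lambda)^2$ for weak chaos. For $\Lambda\le\lambda/2$ we determine, up to closure, all possible pairs formed by $\Lambda/\lambda$ and either complexity. In particular, no reverse inequality holds.

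Without stationarity, and for any reciprocity in $[0,1]$, the mean-field equations obey a finite-time version of the first bound, with 2 replaced by 1. For the piecewise linear neural network of the thesis, as $g\to1^+$, the annealed complexity is asymptotic to $(g-1)^2/3$, while the stationary mean-field Lyapunov exponent is of order $g-1$.

*Road-map*

Sec. 1 poses the question and Sec. 2 defines the models. In Sec. 3 we bound the Lyapunov exponent from both sides, and in Sec. 4 we derive the sharp lower bounds on the complexity. Sec. 5 treats finite times and partial reciprocity, and Sec. 6 treats neural networks. Sec. 7 lists open problems. The Appendix connects Sec. 5 with the finite system.

## 1. Introduction

Large systems with random non-reciprocal interactions often become chaotic when exponentially many unstable equilibria appear. Wainrib and Touboul [1] proposed a quantitative link for the neural network of [2]: the *complexity*, that is, the exponential growth rate of the mean number of equilibria, should behave like the maximal Lyapunov exponent.

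Pacco's thesis [3], whose second chapter is based on [4], tests this proposal in a solvable class of Gaussian models. For a quadratic force, at distance $\delta$ from a transition, it finds a complexity of order $\delta^2$ and a Lyapunov exponent of order $\delta$. For a network with piecewise linear activation it observes numerically a quadratic complexity. It leaves open the derivation of this last fact and the corresponding scaling of the Lyapunov exponent.

The first example rules out an identity, but it does not say whether any relation survives. Could other forces make the complexity vanish like the third or the tenth power of the Lyapunov exponent? We show that, in the fully non-reciprocal class, they cannot.

### Previous work

The complexity formulas that we use come from [3, 5, 6, 7]. The reduction of the Lyapunov exponent to a Schrödinger problem is due to [2, 8]. For quadratic forces, explicit values obtained by Fournier are reported in [3], and the equality cases below reduce to the classical $\operatorname{sech}^2$ potential.

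The closest general estimate that we know is that of Schuecker, Goedeke and Helias [9], which bounds the exponent by the edge of the Jacobian spectrum. Recent works study tunable reciprocity [10], the number of equilibria [11, 12] and the full Lyapunov spectrum [13]. We are not aware of an earlier sharp inequality between the exponent and the complexity that holds across the class.

Our main tool is Barta's method of positive test functions [14]. What is new is the test function, which is exact for every force with a single nonlinear degree.

### Summary of contributions

**Result 1: the Lyapunov exponent.** We enclose the exponent of the stationary solution between two explicit expressions and identify all cases of equality (Theorem 1).

**Result 2: the minimal complexity.** We obtain lower bounds on the annealed complexity that are attained by the linear-plus-quadratic and the homogeneous models. Examples show that all larger values can be approached at the same value of $\Lambda/\lambda$ (Theorem 2).

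**Result 3: finite times.** A bound weaker by a factor two holds for every solution of the mean-field equations, at all times and for reciprocity $0\le\alpha\le1$. At $\alpha=0$ it also holds for the finite system as $N\to\infty$ (Theorem 3).

**Result 4: neural networks.** A quadratic lower bound holds for odd 1-Lipschitz activations at gains $1<g<\sqrt5$. We also find both critical exponents of the piecewise linear network (Theorem 4).

## 2. A family of models

We use the spherical models of [3, Sec. 2.2] without external field:

$$
\dot{\mathbf x}=-\lambda(\mathbf x)\mathbf x+\mathbf f(\mathbf x),\qquad |\mathbf x|^2=N,\qquad \lambda(\mathbf x)=\frac{\mathbf x\cdot\mathbf f(\mathbf x)}N. \tag{1}
$$

The force is a centred Gaussian field with

$$
\operatorname{Cov}[f_i(\mathbf x),f_j(\mathbf y)]=\delta_{ij}\,\Phi\Big(\frac{\mathbf x\cdot\mathbf y}N\Big)+\alpha\,\frac{x_jy_i}N\,\Phi'\Big(\frac{\mathbf x\cdot\mathbf y}N\Big).
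$$

Here $\alpha\in[0,1]$ measures reciprocity, and $\Phi(u)=\sum_{k\ge1}c_ku^k$ is a nonlinear polynomial with $c_k\ge0$. Its mean degree is

$$
\kappa=\Phi'(1)/\Phi(1)>1 .
$$

### 2.1 Topological complexity

All complexities in this paper are annealed: they are limits of $N^{-1}\log\mathbb E\,\mathcal N$, where $\mathcal N$ counts equilibria. The total complexity is

$$
\Sigma_{\rm tot}=\tfrac12\log\kappa , \tag{2}
$$

see [5], and [6] for $\alpha=1$. For $\alpha=0$, the equilibria with multiplier $\lambda$, where $\lambda^2\le\Phi'(1)$, have complexity [3, Sec. 2.5]

$$
\Sigma(\lambda)=\frac12\Big[\log\kappa-\frac{\lambda^2}{\Phi(1)}\Big(1-\frac1\kappa\Big)\Big]. \tag{3}
$$

### 2.2 The DMFT equations

For a random initial condition, the equations of dynamical mean-field theory (DMFT) in [3, App. A.2] can be written as

$$
\begin{aligned}
\partial_tR(t,s)&=-\lambda(t)R(t,s)+\alpha\int_s^t\Phi'(C(t,r))R(t,r)R(r,s)\,dr,\\
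C(t,s)&=R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,r)R(s,r')\,\Phi(C(r,r'))\,dr'dr,
\end{aligned} \tag{4}
$$

with $R(s^+,s)=1$ and $C(t,t)=1$. The correlation $\Delta$ of an infinitesimal perturbation of the initial condition solves the linearized equation

$$
\Delta(t,s)=R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,r)R(s,r')\,\Phi'(C(r,r'))\,\Delta(r,r')\,dr'dr. \tag{5}
$$

Solutions are always taken to be continuous. For $\alpha=0$ we derive (4)–(5) from (1) in the Appendix. For $\alpha>0$ we take them as the definition of the mean-field dynamics.

### 2.3 The stationary regime for $\alpha=0$

The time-translation invariant solution is defined by

$$
C''=\lambda^2C-\Phi(C),\qquad C(0)=1,\quad C'(0)=0,\qquad
\lambda^2=2\int_0^1\Phi=\sum_k\frac{2c_k}{k+1}, \tag{6}
$$

with $\lambda>0$. This value of $\lambda$ makes $C(\tau)$ decrease to zero as $|\tau|\to\infty$. Its mean squared speed $v^2=-C''(0)$ and its decay rate $\mu$ are

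$$
v^2=\Phi(1)-\lambda^2>0,\qquad \mu^2=\lambda^2-c_1>0 .
$$

In this regime (5) becomes $(\partial_t+\lambda)(\partial_s+\lambda)\Delta=\Phi'(C)\Delta$. Separating variables as $\Delta=e^{\Lambda(t+s)}\psi(t-s)$ leads to the standard definition [2, 8] of the maximal Lyapunov exponent:

$$
\Lambda=\sqrt E-\lambda,\qquad E=\sup\operatorname{spec}\big[\partial_\tau^2+\Phi'(C(\tau))\big]\quad\text{on }L^2(\mathbb R). \tag{7}
$$

## 3. Bounds on the Lyapunov exponent

In this section $\Phi$ may be an infinite power series, provided that $\Phi'(1)<\infty$.

**Theorem 1.** *The stationary solution (6) satisfies*

$$
\lambda^2+2v^2+\frac{v^4}{\mu^2}\;\le\;(\lambda+\Lambda)^2\;\le\;\frac{\Phi(1)+\Phi'(1)}2 . \tag{8}
$$

*If exactly one coefficient $c_k$ with $k\ge2$ is nonzero, both inequalities are equalities. Otherwise both are strict.*

The upper bound improves the estimate $(\lambda+\Lambda)^2\le\Phi'(1)$ of [9]. Since $\mu\le\lambda$, the lower bound gives $\Lambda\ge v^2/\lambda>0$.

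*Proof.*

*Step 1: change of variable.* Put $s=-\log C$ and $y=ds/d\tau$. The conserved energy of (6) gives $y^2=Y(s)$ and $dy/d\tau=F(s)$, where

$$
Y(s)=\sum_k\frac{2c_k}{k+1}\big(1-e^{-(k-1)s}\big),\qquad
F(s)=\tfrac12Y'(s)=\sum_kc_k\frac{k-1}{k+1}e^{-(k-1)s}.
$$

Thus $F(0)=v^2$ and $Y(\infty)=\mu^2$. The function $F$ is $C^1$ on $[0,\infty)$ because $\Phi'(1)<\infty$. The identity $2+3(k-1)+(k-1)^2=k(k+1)$ gives

$$
\Phi'(C)=\lambda^2-Y+3F-F' . \tag{9}
$$

*Step 2: a monotone ratio.* Define

$$
B(s)=\frac{v^2-F(s)}{Y(s)}=\frac{\int_0^s(-F')}{2\int_0^sF}.
$$

The ratio $-F'/F$ is the mean of $k-1$ under weights proportional to the terms of $F$. For $s>0$ its derivative is minus the corresponding variance. Hence $-F'/F$ is constant if there is a single nonlinear degree, and strictly decreasing otherwise. The same then holds for $B$, which is half of its weighted average over $[0,s]$. The extreme values are

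$$
B(0)=-\frac{F'(0)}{2v^2},\qquad B(\infty)=\frac{v^2}{\mu^2}.
$$

*Step 3: the test function.* Let $w=yB(s)=(v^2-F)/y$. Then $dw/d\tau=-F'-FB$, which is continuous also at $\tau=0$. Set

$$
\psi(\tau)=\exp\Big(-\int_0^\tau(y+w)\,d\tau'\Big).
$$

This function is positive, even, of class $C^2$ and exponentially decaying. We compute

$$
\frac{\psi''}{\psi}=(y+w)^2-F+F'+FB=Y+2v^2-3F+F'+v^2B .
$$

Adding (9), we find

$$
\psi''+\Phi'(C)\psi=e(\tau)\psi,\qquad e=\lambda^2+2v^2+v^2B(s). \tag{10}
$$

*Step 4: Barta's argument.* Using $\psi$ in the Rayleigh quotient gives $E\ge\int e\psi^2/\int\psi^2\ge\inf e$.

Conversely, for compactly supported smooth $\chi$, integration by parts and (10) give

$$
\int\big(\Phi'(C)\chi^2-\chi'^2\big)=\int e\chi^2-\int\psi^2\big((\chi/\psi)'\big)^2\le\int e\chi^2 . \tag{11}
$$

The inequality extends to $H^1(\mathbb R)$, so $E\le\sup e$.

By Step 2, $\inf e$ is the left side of (8). At $s=0$, Eq. (9) reads $-F'(0)=\Phi'(1)-\lambda^2-3v^2$. Therefore $\sup e=(\lambda^2+v^2+\Phi'(1))/2$, which is the right side of (8).

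If $B$ is constant, the two bounds coincide. Otherwise $e$ is strictly decreasing in $|\tau|$, and the lower bound is strict. Moreover $E>\lambda^2>c_1$, and $c_1$ is the top of the essential spectrum. So $E$ is an eigenvalue, and (11) applied to its eigenfunction makes the upper bound strict. ∎

## 4. Dynamics and complexity: the case $\alpha=0$

A complexity is dimensionless, so we compare it with

$$
\ell=\Lambda/\lambda .
$$

This is the normalization of [1, 2], where the relaxation rate is one. Write $P=(1+\ell)^2$ and define

$$
\kappa_*(\ell)=\max\Big\{\frac{8P-3}{2P+3},\;1+2\ell\Big\},\qquad
h(\ell)=\frac12\log\kappa_*-\frac{\kappa_*-1/\kappa_*}{4P}. \tag{12}
$$

For $\ell>0$, the first entry of the maximum is the larger one exactly when $\ell<\frac12$.

**Theorem 2.** *Let $\alpha=0$, and let $\lambda$ and $\ell$ be those of the stationary solution.*

1. *For every $\Phi$,*
$$
\Sigma_{\rm tot}\ge\tfrac12\log\kappa_*(\ell),\qquad \Sigma(\lambda)\ge h(\ell). \tag{13}
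$$
*In particular $\Sigma_{\rm tot}\ge\frac12\log(1+2\ell)$, with equality exactly when $\Phi$ is a monomial.*

2. *Each inequality in (13) is an equality exactly when $\Phi=c_1u+c_2u^2$ or $\Phi=c_ku^k$. The first family realizes every $\ell\in(0,\frac12]$. The second has $\ell=(k-1)/2$.*

3. *Let $\ell_0$ be any of the values in part 2. For every $S>\frac12\log\kappa_*(\ell_0)$ there is a sequence of polynomials along which $(\ell,\Sigma_{\rm tot})\to(\ell_0,S)$. For every $S>h(\ell_0)$ there is one along which $(\ell,\Sigma(\lambda))\to(\ell_0,S)$.*

Within the strip $0<\ell\le\frac12$, the closure of each set of attainable pairs is therefore exactly the region given by (13). For weak chaos,

$$
\tfrac12\log\kappa_*(\ell)=\tfrac65\,\ell+O(\ell^2),\qquad h(\ell)=\tfrac{12}5\,\ell^2+O(\ell^3).
$$

So the proposal of [1] survives as a linear lower bound when all equilibria are counted. It survives as a quadratic one when we count only those that share the multiplier of the attractor.

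*Proof.* Multiplying $\Phi$ by a constant changes neither $\ell$ nor the complexities, so let $\Phi(1)=1$. The $c_k$ then form a probability law with mean $\kappa$.

*The inequalities.* We have

$$
\lambda^2\ge\frac2{\kappa+1},\qquad \lambda^2\ge\frac{4-\kappa}3,\qquad P\lambda^2\le\frac{\kappa+1}2 . \tag{14}
$$

The first is Jensen's inequality, with equality exactly for monomials. The second follows from

$$
\frac2{k+1}-\frac{4-k}3=\frac{(k-1)(k-2)}{3(k+1)}\ge0,
$$

with equality exactly when the degree is at most two. The third is Theorem 1.

Combining the first with the third gives $\kappa\ge1+2\ell$. Combining the second with the third gives $\kappa\ge(8P-3)/(2P+3)$. Hence $\kappa\ge\kappa_*$, which by (2) is the first bound in (13).

Since also $\lambda^2<1$, Eq. (3) gives $2\Sigma(\lambda)\ge H(\kappa)$, where

$$
H(x)=\log x-\min\Big\{1,\frac{x+1}{2P}\Big\}\Big(1-\frac1x\Big).
$$

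The derivative of $H$ is $x^{-1}[1-(x+1/x)/(2P)]$ when $x+1<2P$, and $(x-1)/x^2$ when $x+1>2P$. So $H$ is strictly increasing for $x>1$. Both entries in the definition of $\kappa_*$ are smaller than $2P-1$, whence $H(\kappa_*)=2h(\ell)$. This proves the second bound.

*Equality.* Equality in either bound forces $\kappa=\kappa_*$. If $\kappa=1+2\ell$, the first inequality in (14) must be an equality. If $\kappa=(8P-3)/(2P+3)$, the second must be. Thus $\Phi$ belongs to one of the two families.

Conversely, these families have a single nonlinear degree, so the third inequality in (14) is also an equality. This gives $\kappa=\kappa_*$ and $\Sigma(\lambda)=h(\ell)$. For the first family, $P=(1+c_2/2)/(1-c_2/3)$, which covers $(1,9/4]$ as $c_2$ runs over $(0,1]$. For the second, $k=\kappa=1+2\ell$.

*The examples.* Let $\Phi_0$ be the extremal polynomial for $\ell_0$, with mean degree $\kappa_0$. Given $\kappa>\kappa_0$, define for integers $n>\kappa$

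$$
\Phi_n(u)=(1-b_n)\Phi_0(u)+b_nu^n,\qquad b_n=\frac{\kappa-\kappa_0}{n-\kappa_0}.
$$

Each $\Phi_n$ has mean degree $\kappa$. Since $\Phi_n\to\Phi_0$ uniformly on $[0,1]$, we have $\lambda_n\to\lambda_0$, and the solutions $C_n$ of (6) converge to $C_0$ locally uniformly. They are positive and decreasing in $|\tau|$, and $C_0$ tends to zero, so the convergence is uniform on $\mathbb R$.

The potential in (7) is $(1-b_n)\Phi_0'(C_n)+nb_nC_n^{n-1}$. Its first term converges uniformly to $\Phi_0'(C_0)$. Its second term is bounded, and tends to zero uniformly outside any interval $[-\epsilon,\epsilon]$. Because $\int_{-\epsilon}^\epsilon\chi^2\le2\epsilon\|\chi\|_{H^1}^2$, we get $E_n\to E_0$, and therefore $\ell_n\to\ell_0$.

Meanwhile $\Sigma_{\rm tot}=\frac12\log\kappa$ and $\Sigma(\lambda_n)\to\frac12[\log\kappa-\lambda_0^2(1-1/\kappa)]$. As $\kappa$ grows from $\kappa_0$, both increase continuously from their extremal values to infinity. ∎

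The examples have a simple meaning. A weak component of very high degree creates many equilibria, but the trajectory crosses its features too quickly to be stretched by them.

### 4.1 Confined models and ferromagnetic chaos

The second bound in (13) also applies to the confined models of [3] with $\alpha=0$. Let their covariance $\Phi_1$ be a polynomial as in Sec. 2, and let $J$ be the ferromagnetic coupling.

Consider a stationary solution with $\lambda>0$ and magnetization $m_\infty$, whose correlation decreases from $q$ to $q_\infty\in[0,q)$. It obeys $C''=\lambda^2C-\Phi_1(C)-J^2m_\infty^2$. The function $(C-q_\infty)/(q-q_\infty)$ then solves (6) with

$$
\Phi(u)=\frac{\Phi_1(q_\infty+(q-q_\infty)u)-\Phi_1(q_\infty)}{q-q_\infty}.
$$

This polynomial has nonnegative coefficients, and the potential in (7) is the original one, $\Phi_1'(C)$.

The paramagnetic solution has $q_\infty=0$, and the ferromagnetic one has $\lambda=J$. When $m=0$ or $\lambda=J$, the annealed complexity at squared radius $q$ and magnetization $m$ is [3, Sec. 2.3]

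$$
\frac12\Big[\log\frac{\Phi_1'(q)}A-\frac{\lambda^2}A+\frac{\lambda^2}{\Phi_1'(q)}\Big],\qquad A=\frac{\Phi_1(q)}{q-m^2}.
$$

By convexity $\Phi(1)\ge\Phi_1(q)/q$, so some $m$ gives $A=\Phi(1)$. In the paramagnetic case this is $m=0$. For that $m$ the expression equals (3). Thus, in both phases, *the shell visited by the dynamics has annealed complexity at least $h(\ell)$*.

This places two findings of [3, Sec. 2.4] in context:

- In the paramagnetic quadratic model, the complexity on the dynamical shell is found to be $(3\log2-1)/6$ for all parameters. This is $h(\frac12)$, the least value allowed at $\ell=\frac12$.
- At the ferromagnetic transition studied there, $\ell\sim5\delta/16$. Our bound is asymptotic to $15\delta^2/64$, while the local maximum of the complexity found there is asymptotic to $16\delta^2/64$.

## 5. Dynamics and complexity: finite times and $\alpha\ge0$

We now drop stationarity. Define

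$$
L(t)=\int_0^t\lambda(r)\,dr,\qquad \ell_t=\frac{\log\Delta(t,t)}{2L(t)} .
$$

The ratio $\ell_t$ is the finite-time Lyapunov exponent divided by the time average of the multiplier. The proof below shows that $L(t)>0$.

**Theorem 3.** *For $0\le\alpha\le1$, every solution of (4)–(5) satisfies, at all $t>0$,*

$$
\ell_t\le\kappa-1=e^{2\Sigma_{\rm tot}}-1 . \tag{15}
$$

*For $\alpha=0$ the following also hold.*

1. *The bound is optimal: $\ell_t\to\kappa-1$ as $t\to0$.*
2. *If $\Phi=u^k$, then $\lambda(t)^2\to2/(k+1)$ and $\ell_t\to(k-1)/2$ as $t\to\infty$. These are the stationary values.*
3. *Start (1) at a uniform point, with a uniform unit tangent vector $\mathbf z(0)$, both independent of $\mathbf f$. Let $\mathbf z(t)$ be the transported vector. For fixed $t$ and $\epsilon>0$, with probability tending to one as $N\to\infty$,*
$$
\log|\mathbf z(t)|\le(\kappa-1)\int_0^t\lambda(\mathbf x(r))\,dr+\epsilon .
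$$

*Proof.*

*Step 1: the correlation as a distribution function.* Set

$$
\rho(t,s)=e^{L(t)-L(s)}R(t,s),\qquad K=e^{L(t)+L(s)}C,\qquad D=e^{L(t)+L(s)}\Delta .
$$

The response equation becomes

$$
\partial_t\rho(t,s)=\alpha\int_s^t\Phi'(C(t,r))\rho(t,r)\rho(r,s)\,dr,\qquad\rho(s,s)=1.
$$

As long as $C$ and $\rho$ are nonnegative, this equation and (4) give $\rho\ge1$ and $K\ge1$. By continuity these bounds persist for all times. Consequently $\rho(\cdot,r)$ is the distribution function of a positive measure $\pi_r$ on $[r,\infty)$, which has a unit atom at $r$ and a continuous density.

For a continuous function $S\ge0$, define a measure on the quadrant by

$$
\Pi[S]=\pi_0\otimes\pi_0+\iint S(r,r')\,\pi_r\otimes\pi_{r'}\,dr\,dr' .
$$

Equation (4) says that $K(t,s)=\Pi[S_0]([0,t]\times[0,s])$, with $S_0=e^{L(t)+L(s)}\Phi(C)$. In particular $K$ is nondecreasing in each argument, and $e^{2L(t)}=K(t,t)>1$. Likewise, (5) says that $D$ is the distribution function of $\Pi[\Phi'(C)D]$.

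*Step 2: a supersolution.* The kernel $C$ is positive semidefinite. Indeed, for the given $R$, it is the increasing limit of the iterates of (4) started from zero, and these are positive semidefinite by the Schur product theorem. Hence $0<C\le1$.

The ratio $u\Phi'(u)/\Phi(u)$ is nondecreasing, since its derivative in $\log u$ is a variance. Therefore $C\Phi'(C)\le\kappa\Phi(C)$.

Suppose that $0\le D_n\le K^\kappa$. Then $\Phi'(C)D_n\le\kappa K^{\kappa-1}S_0$. On the support of $\pi_r\otimes\pi_{r'}$ we have $K\ge K(r,r')\ge1$. It follows that

$$
\Pi[\Phi'(C)D_n]\le\kappa K^{\kappa-1}\,\Pi[S_0]
$$

away from the origin, where the left side has a unit atom.

The right side is dominated by the measure with distribution function $K^\kappa$. The two agree on the axes away from the origin, and in the interior

$$
\partial_t\partial_sK^\kappa=\kappa K^{\kappa-1}\partial_t\partial_sK+\kappa(\kappa-1)K^{\kappa-2}\,\partial_tK\,\partial_sK\ge\kappa K^{\kappa-1}\partial_t\partial_sK .
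$$

Since $K^\kappa(0,0)=1$, the distribution function $D_{n+1}$ of $\Pi[\Phi'(C)D_n]$ is again at most $K^\kappa$.

Starting from $D_0=0$, these iterates converge to the solution $D$ of the linear Volterra equation. So $D\le K^\kappa$. On the diagonal this reads $\Delta(t,t)\le e^{2(\kappa-1)L(t)}$, which is (15).

*Step 3: short times.* For $\alpha=0$ we have $\rho=1$. Hence $K(t,t)=1+\Phi(1)t^2+o(t^2)$ and $D(t,t)=1+\Phi'(1)t^2+o(t^2)$, which gives part 1.

*Step 4: homogeneous forces.* Let $\alpha=0$ and $\Phi=u^k$, and use the time $\theta(t)=\int_0^te^{-(k-1)L}$. Then $\partial_\theta\partial_{\theta'}K=K^k$, with $K=1$ on the axes. By uniqueness for this Volterra problem, $K=U(\theta\theta')$, where $U$ is the power series solving

$$
(zU')'=U^k,\qquad U(0)=1 .
$$

Multiplication by $2zU'$ and integration give

$$
(zU')^2=2\int_0^zz'\,U^kU'\,dz' . \tag{16}
$$

The increasing function $U$ blows up at a finite point $z_*$. Otherwise $U\ge1+z$ would tend to infinity, and (16) would give $U'/U^{(k+1)/2}\ge c/z$ for large $z$. This is impossible, because the left side is integrable.

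Now $e^{2L}=U(\theta^2)$, so $\dot\theta=U(\theta^2)^{(1-k)/2}$ and $\theta^2\uparrow z_*$ as $t\to\infty$. With $z=\theta^2$, Eq. (16) yields

$$
\lambda^2=\frac{zU'^2}{U^{k+1}}\longrightarrow\frac2{k+1}.
$$

For each $b>0$, the function $bU(b^{k-1}\theta\theta')$ solves the equation of $K$ with boundary value $b$. Differentiating at $b=1$ gives $D=U+(k-1)zU'$, evaluated at $z=\theta\theta'$. Therefore

$$
\Delta(t,t)=1+(k-1)\,\theta(t)\lambda(t)\,e^{(k-1)L(t)},
$$

and part 2 follows. Part 3 is proved in the Appendix. ∎

## 6. Complexity and dynamics of a random neural network

Consider $\dot{\mathbf x}=-\mathbf x+gJ\phi(\mathbf x)$, where $J$ has independent centred Gaussian entries of variance $1/N$. Let $\phi$ be odd, nonlinear and 1-Lipschitz.

A stationary mean-field solution is specified by its variance $\sigma^2>0$. Let $X,X_u$ be centred Gaussians with variance $\sigma^2$ and correlation coefficient $u$, and put

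$$
\Phi(u)=\frac{g^2}{\sigma^2}\,\mathbb E[\phi(X)\phi(X_u)] .
$$

The variance must satisfy $2\int_0^1\Phi=1$. The normalized correlation and the exponent $\Lambda$ are then given by (6)–(7) with $\lambda=1$ [2, 8]. By Hermite expansion, $\Phi$ has nonnegative coefficients of odd degree, and $\Phi'(1)=g^2\mathbb E\phi'(X)^2\le g^2$. Theorem 1 therefore applies.

We take the annealed complexity in its known variational form [7]:

$$
\Sigma=\sup_\nu\Big\{\zeta(\nu)-\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,g^2\mathbb E_\nu\phi^2)\big)\Big\},\qquad
\zeta(\nu)=\tfrac12\max_{t\ge0}\big[\mathbb E_\nu\log(1+tg^2\phi'^2)-t\big]. \tag{17}
$$

Here $\nu$ ranges over probability densities on $\mathbb R$, and the second argument of $\mathcal N$ is a variance. For piecewise linear $\phi$, this is the formula of [3, Secs. 3.5–3.6] maximized over the order parameters.

**Theorem 4.** *With these definitions, for any choice of stationary solution:*

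1. *If $1<g<\sqrt5$, then $\Sigma\ge\frac19(25g^{-4}-1)\Lambda^2$.*
2. *If $\phi(x)=\max(-1,\min(x,1))$, then as $g\to1^+$,*
$$
\Sigma=\big(\tfrac13+o(1)\big)(g-1)^2,\qquad \tfrac16-o(1)\le\frac{\Lambda}{g-1}\le\tfrac14+o(1).
$$

For $\phi=\tanh$ one has instead $\Lambda\sim(g-1)^2/2$ [8]. The two quadratic curves compared in [3, Sec. 3.6] thus have equal exponents only because they belong to different activations.

*Proof of part 1.* Put $a=\Phi'(1)-1$. Since $\lambda=1$ and all nonlinear degrees are at least three,

$$
a=\sum_kc_k\frac{(k-1)(k+2)}{k+1}\ge5v^2 .
$$

Theorem 1 gives $2\Lambda\le(a+v^2)/2\le3a/5$.

Take $\nu=\mathcal N(0,\sigma^2)$ in (17). The bound $\log(1+x)\ge x-x^2/2$ gives $\zeta\ge a^2/(4g^4)$. The relative entropy is $\frac12[\log(1+v^2)-v^2/(1+v^2)]\le v^4/4$. Hence $\Sigma\ge\frac{a^2}4(g^{-4}-\frac1{25})$, and $a\ge10\Lambda/3$ gives the claim.

*Proof of part 2.* We use an elementary fact about Gaussian tails. Let $X\sim\mathcal N(0,\sigma^2)$ and $\varepsilon=\mathbb P(|X|>1)$. As $\sigma\to0$, the conditional law of $(|X|-1)/\sigma^2$ given $|X|>1$ tends to the unit exponential law, with convergence of all moments. So

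$$
\mathbb E(|X|-1)_+^n\sim n!\,\varepsilon\sigma^{2n},\qquad \frac{\mathbb E\phi(X)^2}{\sigma^2}=1-(2+o(1))\varepsilon . \tag{18}
$$

*The Lyapunov exponent.* A stationary solution exists for each $g>1$, because $2\int_0^1\Phi$ is continuous in $\sigma$ and passes from $g^2$ to $0$. For any solution, $1\le\Phi'(1)=g^2(1-\varepsilon)$, so $\sigma\to0$ as $g\to1^+$.

The function $r(x)=x-\phi(x)$ has, up to sign, the same nonlinear Hermite coefficients as $\phi$. Its mean slope is $\varepsilon$, and its primitive is $\frac12(|x|-1)_+^2$. By (18),

$$
\sum_{k\ge3}c_k=g^2\Big(\frac{\mathbb Er(X)^2}{\sigma^2}-\varepsilon^2\Big)\sim2\varepsilon\sigma^2,
$$

$$
\mu^2=\sum_{k\ge3}\frac{2c_k}{k+1}\le\frac{2g^2}{\sigma^4}\operatorname{Var}\big[\tfrac12(|X|-1)_+^2\big]\le(12+o(1))\,\varepsilon\sigma^4 .
$$

Thus $v^2=\sum_{k\ge3}c_k-\mu^2\sim2\varepsilon\sigma^2$. Also $\mu^2=1-c_1=1-g^2(1-\varepsilon)^2$ is $o(\varepsilon)$, which gives $\varepsilon\sim g-1$ and $a\sim\varepsilon$. Theorem 1 now yields

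$$
\big(\tfrac13-o(1)\big)\varepsilon\le\frac{v^4}{\mu^2}\le(1+\Lambda)^2-1\le\frac{a+v^2}2=\big(\tfrac12+o(1)\big)\varepsilon ,
$$

and the bounds on $\Lambda$ follow.

*The complexity.* Put $\eta=1-g^{-2}\sim2(g-1)$. For a density $\nu$, now let

$$
\varepsilon=\nu(|x|>1),\qquad s^2=g^2\mathbb E_\nu\phi^2,\qquad \gamma=\mathcal N(0,s^2).
$$

If $\varepsilon\ge\eta$, then $\zeta=0$. Otherwise $\zeta=(\eta-\varepsilon)^2/4+O(\eta^3)$. For an upper bound we may therefore assume that $\varepsilon<\eta$ and $\mathrm{KL}(\nu\|\gamma)\le\eta^2$. The estimates below are uniform over such $\nu$.

Let $\varepsilon'=\gamma(|x|>1)$. The Hellinger bound $(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le\mathrm{KL}(\nu\|\gamma)$ gives $\varepsilon'=\varepsilon+o(\eta)$, and in particular $s\to0$.

Consider $W=\phi(x)^2/s^2$. Under $\nu$ its mean is $1-\eta$. Under $\gamma$ it is bounded by the square of a standard Gaussian, its variance tends to 2, and its mean is $1-2\varepsilon+o(\eta)$ by (18). The entropy inequality with $\beta=\eta-2\varepsilon$ gives

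$$
\mathrm{KL}(\nu\|\gamma)\ge-\tfrac\beta2\,\mathbb E_\nu W-\log\mathbb E_\gamma e^{-\beta W/2}=\tfrac14(\eta-2\varepsilon)^2+o(\eta^2).
$$

The functional in (17) is thus at most

$$
\tfrac14(2\eta\varepsilon-3\varepsilon^2)+o(\eta^2)\le\tfrac1{12}\eta^2+o(\eta^2).
$$

Conversely, take the centred Gaussian $\nu$ with $\varepsilon=\eta/3$. By (18), the ratio of $s^2$ to its variance is $1+\eta/3+o(\eta)$. Then $\mathrm{KL}(\nu\|\gamma)\sim\eta^2/36$ and $\zeta\sim\eta^2/9$. Hence $\Sigma\sim\eta^2/12\sim(g-1)^2/3$. ∎

## 7. Conclusions and Perspectives

In the fully non-reciprocal Gaussian models of [3], the annealed complexity does not determine the stationary Lyapunov exponent, but it bounds it sharply. The quadratic mismatch found there is the largest possible in one direction. In the other direction there is no limit: arbitrarily weak chaos can coexist with arbitrarily large complexity.

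Several questions are not settled here.

- We have not proved that solutions of (4) become stationary for general $\Phi$. This is why the long-time bound in Theorem 3 is weaker than that in Theorem 2.
- We have not determined the optimal stationary bound for $\alpha>0$, nor for $\ell>\frac12$ between consecutive half-integers.
- Our bounds concern the mean number of equilibria. They transfer to the typical number wherever quenched and annealed complexities agree.

## Appendix. From the finite system to the DMFT for $\alpha=0$

We use Gaussian conditioning, as in [15]. Rescale to the unit sphere and write $f(x)=G\varphi(x)$. Here $\varphi(x)=\bigoplus_k\sqrt{c_k}\,x^{\otimes k}$, and $G$ has $N$ rows with independent $\mathcal N(0,1/N)$ entries. The tangent vector obeys

$$
\dot z=-\lambda(x)z+Df(x)z-\big(z\cdot f(x)+x\cdot Df(x)z\big)x. \tag{19}
$$

Fix a time horizon. By the standard net bound for Gaussian tensors, with probability tending to one, $f$ and its first two derivatives are bounded in operator norm on the ball of radius two, uniformly in $N$. We work on this event. The functions

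$$
\lambda_N(t)=\lambda(x(t)),\qquad C_N(t,s)=x(t)\cdot x(s),\qquad\Delta_N(t,s)=z(t)\cdot z(s)
$$

are then bounded and Lipschitz uniformly in $N$. Euler's scheme also approximates $(x,z)$ uniformly in $N$. Below, $o(1)$ denotes convergence to zero in probability, uniformly in time.

Given $f$ and $x(0)$, the vectors $z(s)$ and $Df(x(s))z(s)$ are bounded linear images of the uniform vector $z(0)$. Their scalar products with $x(t)$ and $f(x(t))$ are therefore $o(1)$. In particular the last term of (19) is negligible.

Euler's scheme applies $G$ to finitely many vectors $w_j$, of the form $\varphi(x)$ or $D\varphi(x)z$. Each is determined by the initial data and the earlier outputs. Orthonormalize these vectors in order, skipping dependent ones. By Gaussian conditioning, their images under $G$ are independent $\mathcal N(0,I/N)$ vectors, independent also of the initial data. Consequently

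$$
Gw_i\cdot Gw_j=w_i\cdot w_j+o(1),\qquad Gw_j\cdot x(0)=o(1),\qquad Gw_j\cdot z(0)=o(1).
$$

Letting the time step tend to zero after $N\to\infty$ transfers these relations to the flow. We have

$$
D\varphi(x)z\cdot D\varphi(x')z'=\Phi'(x\cdot x')\,z\cdot z'+\Phi''(x\cdot x')(x\cdot z')(x'\cdot z),
$$

so they give

$$
f(x(t))\cdot f(x(s))=\Phi(C_N)+o(1),\qquad Df(x(t))z(t)\cdot Df(x(s))z(s)=\Phi'(C_N)\Delta_N+o(1).
$$

Insert these relations into Duhamel's formula for (1) and (19). Every subsequential limit in law of $(\lambda_N,C_N,\Delta_N)$ then solves (4)–(5) almost surely, with $R(t,s)=e^{-L(t)+L(s)}$. The sequence is tight, and every solution satisfies (15). This proves part 3 of Theorem 3. ∎
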